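# Provenance vs. Scale: How Synthetic Data Raises Barriers to Market Entry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Public data increasingly contains unmarked outputs of machine learning models, while established companies hold datasets collected before this pollution began. Analyses of ridge regression suggest that no amount of polluted data can substitute for a large clean dataset. We determine what the best possible learner can do. In linear regression with Gaussian inputs, suppose that an unmarked fraction $\epsilon<1/2$ of the labels comes from $k$ unknown linear generators. We characterize the minimax loss up to constants that are uniform in the sample size, the dimension and $k$, and we attain it in polynomial time without knowing $k$. No separation between the generators is assumed. For power-law targets with noisy labels, pollution lowers the scaling exponent from $\frac{\nu}{\nu+1}$ to $\min(\frac{\nu}{2\nu+1},\frac1{2k+1})$. A new company can therefore always match an incumbent that has finitely many clean data points. The data it needs grows linearly in the incumbent's dataset size when labels are noiseless, polynomially when $k$ is bounded, and stretched-exponentially when $k$ is unbounded.

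## 1 Introduction

Generative models now produce part of the data on which their successors are trained. Their outputs rarely carry a record of where they came from. A company that collects data today thus receives a mixture of real and synthetic examples, whereas a company that collected data earlier may hold a clean dataset.

Legal scholars have warned that this asymmetry could entrench incumbents (Burden et al., 2025), and existing theory appears to support the warning. Dohmatob et al. (2024) ask whether model collapse is inevitable. They show that any fixed fraction of labels from a mismatched generator makes the loss of ridge regression plateau. If every learner suffered this plateau, a large clean dataset would be an absolute barrier to entry. To our knowledge, the optimal scaling law for a learner without provenance information has remained open.

In this work, we determine that scaling law. Our starting point is an observation of Jagadeesan et al. (2024), who studied companies that mix two labelling objectives on purpose. They showed that the second objective creates both a bias and a noise-like error, and that the same disagreement matrix governs both. For example, if a fraction $\epsilon$ of the labels follows $\beta_0+\Delta$ instead of $\beta_0$, then

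$$\mathbb E[y\mid x]=\langle\beta_0+\epsilon\Delta,x\rangle,\qquad \operatorname{Var}(y\mid x)=\text{const}+\epsilon(1-\epsilon)\langle\Delta,x\rangle^2 .$$

For ridge regression, both effects are costs. We use the second effect to measure the first, and then remove it.

**Model and results.** We consider an incumbent with $N_I$ clean data points and an entrant whose labels are polluted by $k$ generators (Section 2). Both may use any learning algorithm. The *market-entry threshold* $N_E^*$ is the number of data points that the entrant needs to match the incumbent's loss guarantee. The target has power-law exponent $\nu$.

As a warmup, we show that $N_E^*=\Theta(N_I)$ when real labels are noiseless, for every $k$ (Theorem 1).

Next, we consider noisy labels and a fixed number of generators. For fixed $\epsilon>0$, we find that $N_E^*=\Theta(N_I^c)$ with

$$c=\frac{\max\big(2\nu+1,\ (2k+1)\nu\big)}{\nu+1}>1$$

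(Theorem 3). Entry is always possible, but the entrant's relative disadvantage grows with $N_I$.

Finally, when the number of generators is unrestricted, we show that $\log N_E^*=\Theta(\epsilon^2N_I^{\nu/(\nu+1)})$ (Theorem 4).

**Technical tool: Minimax rates for mixed regression.** These results follow from a scaling law (Theorem 2), which rests on the minimax rate for the majority component of a mixture of linear regressions (Theorem 5). In dimension $d$ with noise level $\sigma$, this rate is

$$\sigma^2\left(\frac dN+\epsilon\sqrt{\frac dN}+\frac{\epsilon^2}{k_*}(\epsilon^2N)^{-\frac1{2k_*+1}}\right),\qquad k_*=\min\big(k,\lceil\log(2+\epsilon^2N)\rceil\big).$$

The weights and noise distributions are unknown, and the regression vectors may be arbitrarily close together or far apart. In the classical model with common Gaussian noise, the last term shrinks by exactly one more factor of $k_*$ (Theorem 6).

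**Discussion.** The plateau found for ridge regression can be removed by a better algorithm. What remains is a slower scaling law, whose exponent depends on the number of generators. We return to the consequences in Section 6.

### 1.1 Related work

This paper draws on research about *market entry and synthetic data*, *mixture models*, and *robust estimation*.

**Market entry and synthetic data.** Jagadeesan et al. (2024) introduced the market-entry threshold. Their companies choose their own label mixtures and run ridge regression, so the question of undoing an unknown mixture does not arise. Model collapse was documented by Shumailov et al. (2024). Proposed remedies include accumulating data (Gerstgrasser et al., 2024) and reweighting sources whose identities are known (Jain et al., 2024). Amin et al. (2026) study learners that do not see provenance, in sequential mean estimation and classification. Our model contains the shared-covariance label-shift model of Dohmatob et al. (2024) when real data is in the majority.

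**Mixture models.** Without separation, high-dimensional minimax rates for mixed regression are known for two balanced components (Chen et al., 2014; Kwon et al., 2021). Kwon et al. leave unknown weights and additional components as open directions for their analysis of EM. For general $k$, the emphasis has been computational (Chen et al., 2020). A recent preprint (arXiv:2612.50967) learns the mixture distribution with a large polynomial number of samples, assuming a common noise level.

For Gaussian *location* mixtures with a fixed number $K$ of bounded centers, the Wasserstein rate is $(d/N)^{1/4}+N^{-1/(4K-2)}$ (Heinrich and Kahn, 2018; Wu and Yang, 2020; Doss et al., 2023). For fixed $\epsilon$ and $k=K-1$, our rate is the square of this one. We borrow the use of spectral reduction and moment matching from these works. Our results also give the sharp dependence on $\epsilon$ and $k$, and allow unknown noise distributions.

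**Robust estimation.** The closest general guarantee is due to Diakonikolas et al. (2026). For Gaussian noise and arbitrary input-dependent contamination of the labels, they obtain the minimax loss $\sigma^2(d/N+\epsilon^2/\log(e+\epsilon^2N/d))$. They also give evidence that efficient algorithms cannot improve on $\sigma^2\epsilon^2$ in that model. For contamination by linear generators, we obtain faster rates in polynomial time.

Several of our tools come from mean-shift contamination. Characteristic functions were used there by Jin and Cai (2007) and Kotekal and Gao (2024). Diakonikolas et al. (2025) reduce the dimension in stages with a damped second-moment matrix and then search over a net, and we follow this outline. Our matrix is a form of the principal Hessian of Li (1992). The extrapolation step combines the method of Pisarenko (1973) with an estimate in the style of Turán (1984).

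## 2 Model

We describe the marketplace (Section 2.1), explain our modelling choices (Section 2.2), and state our assumptions (Section 2.3).

### 2.1 Marketplace with polluted data

**Linear regression model.** Inputs are Gaussian with known covariance. After whitening, $x$ has independent $N(0,1)$ coordinates. Each data point is drawn independently according to

$$y=\langle\beta_Z,x\rangle+\xi,$$

where $(Z,\xi)$ is independent of $x$. The source $Z\in\{0,\dots,k\}$ is not observed. We allow $1\le k\le\infty$, where $k=\infty$ means countably many sources.

Source $0$ is real and the others are generators. The weights $w_l=\mathbb P(Z=l)$ satisfy $w_0\ge1-\epsilon$. Given $Z=0$, the noise has mean zero and variance at most $\sigma^2$. Given $Z=l\ge1$, it is the sum of such a variable and an independent centered Gaussian of arbitrary variance. The learner knows the bounds $\epsilon$ and $\sigma$, but not the weights, vectors or noise distributions.

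The loss of a predictor $\beta$ is $\mathbb E_x\langle\beta-\beta_0,x\rangle^2=\|\beta-\beta_0\|^2$. The *optimal loss* over a class of instances is the infimum of the values that some estimator guarantees with probability at least $0.9$ on every instance. We write $R(N,\epsilon,k)$ for the optimal loss from $N$ data points over the power-law class of Section 2.3.

**Market-entry threshold.** The incumbent has $N_I$ data points with $\epsilon=0$, and we denote its optimal loss by $R(N_I,0)$. We adapt the definition of Jagadeesan et al. (2024) as follows.

**Definition 1.** The *market-entry threshold* $N_E^*$ is the least integer $N\ge1$ such that $R(N,\epsilon,k)\le R(N_I,0)$.

### 2.2 Model discussion

**Generators as alternate objectives.** A deployed model can differ from the real labelling function because it was trained on little data, or because it was tuned for another goal such as safety. We therefore leave $\beta_1,\dots,\beta_k$ unrestricted.

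**Absence of separation.** Synthetic data is designed to resemble real data. A separation assumption would exclude the generators that are hardest to filter out.

### 2.3 Assumptions on the regression problem

We assume that $\epsilon\le\frac12-g$ for a fixed margin $g\in(0,\frac14]$. At $\epsilon=\frac12$, the real source is not identifiable. For scaling laws, all regression vectors lie in $\ell_2$, we take $\sigma\le1$, and the target belongs to

$$\mathcal B_\nu=\Big\{\beta:\ \sum_{i\ge d}\beta(i)^2\le d^{-\nu}\text{ for all }d\ge1\Big\}$$

for a known $\nu>0$. Eigenvalues $i^{-1-\gamma}$ and squared alignment coefficients $i^{-\delta}$ correspond, up to scaling, to $\nu=\gamma+\delta$.

Unless stated otherwise, the constants $c,C$ and those hidden in $O,\Omega,\Theta$ depend only on $g$ and $\nu$. Running times are in real arithmetic, with linear programming, eigendecomposition and root finding as primitives.

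## 3 Warm Up: Noiseless Labels

We begin with exact real labels. Ridge regression plateaus even here (Jagadeesan et al., 2024, Theorem 7), but an optimal entrant loses only a constant factor.

**Theorem 1.** *Suppose that $\sigma=0$. Then for every $k\le\infty$, it holds that $R(N,\epsilon,k)=\Theta(N^{-\nu})$ and $N_E^*=\Theta(N_I)$.*

The reason is that most of the data lies on a single hyperplane, which a robust fit can find.

*Proof sketch.* The entrant keeps the first $d=\Theta(N)$ coordinates and minimizes the absolute loss. The discarded coordinates act as noise of variance $d^{-\nu}$, and the fit is accurate up to the noise level. Appendix A gives the full proof. ∎

When $\sigma>0$, accuracy up to the noise level is again a plateau. To go further, the entrant must account for generators whose disagreement with the target is smaller than the noise.

## 4 Generalized Analysis of the Market-entry Threshold

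We now allow noisy labels. We state the scaling law (Section 4.1), and then apply it to a bounded number of generators (Section 4.2) and an unbounded number (Section 4.3). The proofs appear in Appendix B.

### 4.1 Technical tool: Scaling laws under pollution

For $M>0$, define

$$k_*(M)=\min\big(k,\lceil\log(2+M)\rceil\big),\qquad \psi_k(M)=\frac{M^{-1/(2k_*(M)+1)}}{k_*(M)}.$$

We interpret $\epsilon^2\psi_k(\epsilon^2N)$ as zero when $\epsilon=0$.

**Theorem 2.** *For all $N\ge1$, $\sigma\in[0,1]$, $\epsilon\in[0,\frac12-g]$ and $1\le k\le\infty$,*

$$R(N,\epsilon,k)=\Theta\Bigg(\underbrace{N^{-\nu}+\Big(\frac{\sigma^2}N\Big)^{\frac\nu{\nu+1}}}_{\text{clean data error}}+\underbrace{\Big(\frac{\sigma^4\epsilon^2}N\Big)^{\frac\nu{2\nu+1}}}_{\text{direction error}}+\underbrace{\sigma^2\epsilon^2\psi_k(\epsilon^2N)}_{\text{resolution error}}\Bigg).$$

The *direction error* is the cost of finding the directions in which the generators disagree with the target. The *resolution error* is the cost of separating the target from the generators along those directions.

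For fixed $\sigma,\epsilon>0$ and $k<\infty$, the scaling exponent is $\min(\frac\nu{2\nu+1},\frac1{2k+1})$. This exponent is unchanged if all noise is $N(0,\sigma^2)$ and all generators lie in $\mathcal B_\nu$.

### 4.2 A bounded number of generators

We normalize $\sigma=1$. The threshold depends on $q=\epsilon^2N_I^{\nu/(\nu+1)}$, which compares the squared pollution level with the incumbent's loss.

**Theorem 3.** *Suppose that $\sigma=1$ and $k<\infty$. With constants that may also depend on $k$,*

$$N_E^*=\Theta\Big(N_I+qN_I+q^{2k}N_I^{\frac\nu{\nu+1}}\Big)=\Theta\Big(N_I+\epsilon^2N_I^{\frac{2\nu+1}{\nu+1}}+\epsilon^{4k}N_I^{\frac{(2k+1)\nu}{\nu+1}}\Big).$$

*Proof sketch.* Each error term in Theorem 2 must fall below the incumbent's loss, and each gives one summand. ∎

Pollution thus costs only a constant factor exactly when $q=O(1)$. Beyond that point the threshold is superlinear. For illustration, take $\nu=0.34$, the value used by Jagadeesan et al. (2024). The exponent of $N_I$ is then about $1.25$ for one generator, $1.78$ for three and $5.33$ for ten.

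### 4.3 An unbounded number of generators

**Theorem 4.** *Suppose that $\sigma=1$, $k=\infty$ and $\epsilon>0$. For all $N_I$ that are sufficiently large in terms of $\epsilon$, $g$ and $\nu$,*

$$\log N_E^*=\Theta\big(\epsilon^2N_I^{\nu/(\nu+1)}\big).$$

The threshold is still finite, but it exceeds every polynomial in $N_I$. By the definition of $k_*$, about $\log(\epsilon^2N)$ generators already do as much damage at sample size $N$ as infinitely many.

## 5 Deriving Scaling Laws for Polluted Data

Theorem 2 follows by truncation from a finite-dimensional result. Let $R_d(N,\epsilon,k)$ be the optimal loss when all regression vectors range freely over $\mathbb R^d$.

### 5.1 Minimax rate for unknown noise

**Theorem 5.** *There is a constant $C_0$ such that for all $N\ge C_0d$, $\sigma\ge0$, $\epsilon\in[0,\frac12-g]$ and $1\le k\le\infty$,*

$$R_d(N,\epsilon,k)=\Theta\left(\sigma^2\Big(\frac dN+\epsilon\sqrt{\frac dN}+\epsilon^2\psi_k(\epsilon^2N)\Big)\right).$$

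*The upper bound is attained by an estimator that runs in time $\mathrm{poly}(N,d)$ and does not use $k$.*

*Proof sketch.* We compute a robust initial fit and rescale its residuals $r$. The vector $\mathbb E[x\sin r]/\mathbb E[\cos r]$ is a weighted average of the residual regression vectors, so it is biased. The matrix $B=\mathbb E[(I-xx^T)\cos r]$ measures the disagreement between these vectors, and the bias $b$ satisfies $bb^T\preceq O(\epsilon)B$. The bias is therefore small outside the leading eigenspace of $B$.

Along a direction in that eigenspace, exponential reweighting of the inputs gives noisy values of a sum of $k+1$ complex exponentials. We extrapolate this sum as far as the noise permits and read off its dominant phase.

The lower bounds hide a generator in an unknown direction, and construct two mixtures with $2k_*$ equal moments. Appendix C gives the full proof. ∎

### 5.2 Minimax rate for Gaussian noise

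In the classical mixed regression model, all sources share the same Gaussian noise. The learner can then also use high frequencies of the residual.

**Theorem 6.** *Consider the setup of Theorem 5, restricted to instances where $\xi\sim N(0,\sigma^2)$ independently of $Z$. The optimal loss is*

$$\Theta\left(\sigma^2\Big(\frac dN+\epsilon\sqrt{\frac dN}+\frac{\epsilon^2\psi_k(\epsilon^2N)}{k_*(\epsilon^2N)}\Big)\right),$$

*and it is attained in time $\mathrm{poly}(N,d)$ by an estimator that is given $k$.*

For $k=\infty$ and large $\epsilon^2N$, the last term is of order $\epsilon^2/\log^2(\epsilon^2N)$. The proof is in Appendix D.

## 6 Discussion

We determined how much polluted data replaces a clean dataset in Gaussian linear regression. Model collapse is avoidable while real labels are in the majority. With noisy labels, however, every learner faces a slower scaling law.

**Potential implications for regulation.** Reducing $\epsilon$ delays the point at which pollution matters, but leaves the eventual exponent unchanged. Complete provenance labels restore the clean exponent, since the entrant can then discard the synthetic data. The number of generators also matters: if each entrant releases a new model, later entrants face a harder problem.

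**Limitations.** Our inputs are Gaussian, with a known covariance shared by all sources, and our generators are linear. The threshold compares worst-case guarantees, so a particular set of generators may be easier to handle. We have not tracked the constants as $\epsilon\to\frac12$. Allowing the generators to change the input distribution is a natural next step.

## A Proofs for Section 3

### A.1 Lemmas

The first lemma is a standard argument for absolute-loss regression (cf. Dwork et al., 2007).

**Lemma 7.** *In dimension $d$ with $n\ge Cd$ samples, with probability at least $0.98$, every minimizer $\tilde\beta$ of $\sum_i|y_i-\langle\beta,x_i\rangle|$ satisfies $\|\tilde\beta-\beta_0\|\le400\sigma/g$.*

*Proof.* Let $s_i=1$ if $Z_i=0$ and $s_i=-1$ otherwise. By Hoeffding's inequality, $\sum_is_i\ge gn$ with probability at least $0.995$. Condition on such signs, which are independent of the inputs.

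On the unit sphere, $F(v)=\sum_is_i|\langle v,x_i\rangle|$ has mean at least $\sqrt{2/\pi}\,gn$. Symmetrization and contraction give $\mathbb E\sup_{\|v\|=1}|F(v)-\mathbb EF(v)|\le4\sqrt{nd}$. Hence, with probability at least $0.995$, we have $F(v)\ge gn\|v\|/2$ for all $v$. By Markov's inequality, $\sum_{i:Z_i=0}|\xi_i|\le100n\sigma$ with probability at least $0.99$.

For $v=\tilde\beta-\beta_0$, optimality and the triangle inequality give

$$0\ge\sum_i\big(|y_i-\langle\tilde\beta,x_i\rangle|-|y_i-\langle\beta_0,x_i\rangle|\big)\ge F(v)-2\sum_{i:Z_i=0}|\xi_i|.$$

Rearranging proves the bound. ∎

**Claim 8.** *Suppose that $\beta_0\in\mathcal B_\nu$. Keeping the first $d$ coordinates gives a $d$-dimensional instance with $\sigma^2$ replaced by $\sigma^2+d^{-\nu}$. Padding an estimate with zeros adds at most $d^{-\nu}$ to its loss.*

*Proof.* Given $Z$, the discarded term $\sum_{i>d}\beta_Z(i)x(i)$ is a centered Gaussian, independent of $\xi$ and of the retained coordinates. For $Z=0$, its variance is $\sum_{i>d}\beta_0(i)^2\le d^{-\nu}$. ∎

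Our lower bounds use the fact that $\mathcal B_\nu$ contains the ball of radius $d^{-\nu/2}$ in the first $d$ coordinates.

**Lemma 9.** *For all parameter values, $R(N,\epsilon,k)\ge\frac12(2N)^{-\nu}$.*

*Proof.* Take $w_0=1$, $\xi=0$ and $d=2N$. Draw $\beta_0$ uniformly from the sphere of radius $d^{-\nu/2}$ in $\mathbb R^d$. Let $\beta_\perp$ be its component orthogonal to the $N$ truncated inputs. By symmetry, $\|\beta_\perp\|^2\ge d^{-\nu}/2$ with probability $1/2$.

Changing the sign of $\beta_\perp$ preserves both the prior and the data. Every estimate is at distance at least $\|\beta_\perp\|$ from one of the two resulting vectors. The loss is therefore at least $d^{-\nu}/2$ with probability at least $1/4$. ∎

### A.2 Proof of Theorem 1

Apply Claim 8 and Lemma 7 with $d=\lfloor N/C\rfloor$, returning $0$ if $d=0$. This gives $R(N,\epsilon,k)=O(N^{-\nu})$, and Lemma 9 gives the matching lower bound. Both bounds also hold at $\epsilon=0$, so $N_E^*=\Theta(N_I)$. ∎

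## B Proofs for Section 4

### B.1 Facts

**Claim 10.** *The following statements hold.*

*(a) $M\psi_k(M)\le\max(1,M)$.*

*(b) If $M\ge e$, then $\psi_k(M)\le3/\log M$. If also $k_*(M)=\Omega(\log M)$, then $\psi_k(M)=\Theta(1/\log M)$.*

*(c) If $e\le\sqrt M\le M'\le M$ and $\log(M/M')=O(k_*(M))$, then $\psi_k(M')=O(\psi_k(M))$.*

*Proof.* Part (a) is immediate. For (b), use $j^{-1}e^{-(\log M)/(3j)}\le3/\log M$ and $k_*(M)=O(\log M)$.

For (c), if $k_*(M')=k$, then $k_*(M)=k$ and the ratio is $(M/M')^{1/(2k+1)}=O(1)$. Otherwise $k_*(M)\ge k_*(M')\ge\frac12\log M$, and (b) applies to both sides. ∎

By (a) and (c), replacing $N$ by a constant fraction of $N$ increases the expression in Theorem 5 by at most a constant factor.

### B.2 Proof of Theorem 2

We use Theorem 5 and Lemmas 16 and 18, which are proved in Appendix C. Let

$$d_*=\min\Big(N,\ (N/\sigma^2)^{\frac1{\nu+1}},\ (N/(\sigma^4\epsilon^2))^{\frac1{2\nu+1}}\Big)\ge1.$$

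The clean data error and the direction error sum to $\Theta(d_*^{-\nu})$.

**Upper bound.** Let $d=\lfloor d_*/C_0\rfloor$. If $d=0$, the zero predictor has loss at most $1=O(d_*^{-\nu})$. Otherwise, Claim 8 and Theorem 5 give loss at most

$$d^{-\nu}+C(\sigma^2+d^{-\nu})\Big(\frac dN+\epsilon\sqrt{\frac dN}+\epsilon^2\psi_k(\epsilon^2N)\Big).$$

The last factor is $O(1)$ by Claim 10(a). Both $\sigma^2d/N$ and $\sigma^2\epsilon\sqrt{d/N}$ are at most $d_*^{-\nu}$, which gives the bound.

**Lower bound.** If $d_*=N$, Lemma 9 gives $\Omega(d_*^{-\nu})$. Otherwise, let $d=\lceil d_*\rceil$. Then $\sigma^2(d/N+\epsilon\sqrt{d/N})\ge d^{-\nu}$, so Lemma 16 with $\rho=d^{-\nu/2}$ gives $\Omega(d_*^{-\nu})$.

If $\epsilon^2N\ge1$, Lemma 18 supplies the resolution error. If $\epsilon^2N<1$, that error is at most $\sigma^2/N$, which is below the clean data error. ∎

For the final remark of Section 4.1, apply Lemma 16 with $d=\lceil N^{1/(2\nu+1)}\rceil$ and $\rho=\epsilon d^{-\nu/2}$, together with the Gaussian case of Lemma 18. All generators in these instances lie in $\mathcal B_\nu$.

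### B.3 Proofs of Theorems 3 and 4

By Theorem 2, the incumbent's loss is $\Theta(N_I^{-\nu/(\nu+1)})$.

**Bounded $k$.** Here constants may depend on $k$. If $\epsilon^2N\ge e^k$, then $k_*=k$. Otherwise, both $\epsilon^2\psi_k(\epsilon^2N)$ and $(\epsilon^{4k}/N)^{1/(2k+1)}$ are $O(1/N)$. Hence

$$R(N,\epsilon,k)=\Theta\Big(N^{-\frac\nu{\nu+1}}+(\epsilon^2/N)^{\frac\nu{2\nu+1}}+(\epsilon^{4k}/N)^{\frac1{2k+1}}\Big).$$

Entry requires each summand to be $O(N_I^{-\nu/(\nu+1)})$. It is guaranteed once each summand is a small enough multiple of that quantity. Solving the three inequalities for $N$ proves Theorem 3. ∎

**Unbounded $k$.** For $N$ sufficiently large in terms of $\epsilon$, Theorem 2 and Claim 10(b) give $R(N,\epsilon,\infty)=\Theta(\epsilon^2/\log N)$. By Lemma 9, $N_E^*\to\infty$ as $N_I\to\infty$, so this range applies. Comparing with the incumbent's loss proves Theorem 4. ∎

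## C Proofs for Section 5

We first solve a normalized problem (Appendices C.1–C.4), and then deduce the upper bound in Theorem 5 (Appendix C.5). Appendix C.6 proves the lower bound.

**Notation.** We write $\mathrm i$ for the imaginary unit and $\Pi_V$ for the orthogonal projection onto $V$. In the normalized problem, we observe $n$ copies of $(x,r)$, where

$$r=\langle\Delta_Z,x\rangle+\zeta$$

and $(Z,\zeta)$ is independent of $x\sim N(0,I_d)$. Define the damped weights

$$p_l=\mathbb E[\mathbf 1\{Z=l\}\cos\zeta]\,e^{-\|\Delta_l\|^2/2}.$$

For a known $a\in(0,1]$, we call the problem *$a$-regular* if all $p_l\ge0$ and

$$p_0\ge a,\qquad\|\Delta_0\|\le g,\qquad\sum_{l\ge1}p_l\le2\epsilon p_0,\qquad\sum_{l\ge1}p_l\|\Delta_l\|^2\le2\epsilon p_0.$$

We set $n'=a^2n$ and $H'=d/n'+\epsilon\sqrt{d/n'}$.

### C.1 Basic identities

**Claim 11.** *For $z\in\mathbb R^d$,*

$$G(z):=e^{-\|z\|^2/2}\,\mathbb E\cosh(\langle z,x\rangle+\mathrm ir)=\sum_lp_le^{\mathrm i\langle\Delta_l,z\rangle}.$$

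*The variable $e^{-\|z\|^2/2}\cosh(\langle z,x\rangle+\mathrm ir)$ has second absolute moment at most $e^{\|z\|^2}$. Moreover,*

$$m_0:=\mathbb E\cos r=\sum_lp_l,\qquad m_1:=\mathbb E[x\sin r]=\sum_lp_l\Delta_l,$$

$$B:=\mathbb E[(I-xx^T)\cos r]=\sum_lp_l\Delta_l\Delta_l^T.$$

*Proof.* Condition on $(Z,\zeta)$ and use

$$\mathbb Ee^{\pm(\langle z,x\rangle+\mathrm i\langle\Delta,x\rangle)}=e^{\|z\|^2/2+\mathrm i\langle\Delta,z\rangle-\|\Delta\|^2/2}.$$

The moment bound follows from $|\cosh(s+\mathrm ir)|\le\cosh s$ and $\mathbb E\cosh^2\langle z,x\rangle\le e^{2\|z\|^2}$. The last three identities come from the value, gradient and Hessian of $G$ at zero. ∎

### C.2 Locating the bias

Let $\hat m_0,\hat m_1,\hat B$ be the empirical averages over the first half of the sample, and let $\bar\Delta=\hat m_1/\hat m_0$. Let $V_j$ be the span of the top $\min(j+1,d)$ eigenvectors of $\hat B$.

**Lemma 12.** *Suppose that the problem is $a$-regular and $n'\ge Cd$. With probability at least $0.99$, we have $\|\bar\Delta-\Delta_0\|^2\le C(d/n'+\epsilon^2)$ and, for all $j\ge1$,*

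$$\|\Pi_{V_j^\perp}(\bar\Delta-\Delta_0)\|^2\le C\Big(H'+\frac{\epsilon^2}j\mathbf 1\{k>j\}\Big).$$

*Proof.* For unit $v$, the variables $\cos r$, $\langle v,x\rangle\sin r$ and $(1-\langle v,x\rangle^2)\cos r$ have bounded subexponential norm. Apply Bernstein's inequality on a $\frac14$-net of size $9^d$. With probability at least $0.99$,

$$|\hat m_0-m_0|+\|\hat m_1-m_1\|+\|\hat B-B\|_{op}\le C\sqrt{d/n}.$$

The population bias is $b=m_1/m_0-\Delta_0=m_0^{-1}\sum_{l\ge1}p_l(\Delta_l-\Delta_0)$. By Cauchy–Schwarz and $\sum_{l\ge1}p_l\le2\epsilon p_0\le p_0$,

$$\langle b,v\rangle^2\le\frac{2\epsilon}{p_0}\sum_{l\ge1}p_l\langle\Delta_l-\Delta_0,v\rangle^2\le\frac{4\epsilon}{p_0}v^TBv.\tag{1}$$

Summing the first inequality over an orthonormal basis gives $\|b\|^2\le16\epsilon^2$. In particular $\|m_1/m_0\|\le3$. Since $\hat m_0\ge a/2$, we obtain $\|\bar\Delta-m_1/m_0\|\le C\sqrt{d/n'}$. This proves the first bound.

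For the second, we may assume that $d\ge j+2$. For unit $v\perp V_j$, Weyl's inequality gives

$$v^TBv\le\lambda_{j+2}(B)+2\|\hat B-B\|_{op}.$$

The matrix $B-p_0\Delta_0\Delta_0^T$ is positive semidefinite, with rank at most $k$ and trace at most $2\epsilon p_0$. Hence $\lambda_{j+2}(B)\le2\epsilon p_0\mathbf 1\{k>j\}/(j+1)$. Substituting into (1) completes the proof. ∎

### C.3 Finding a dominant frequency

We use Carathéodory's theorem (Grenander and Szegő, 1958, Chapter 4). It states that a singular positive semidefinite Hermitian Toeplitz matrix of order $m$ has $(s,t)$ entry $\sum_{l=1}^{m-1}q_le^{\mathrm i\theta_l(s-t)}$, for some $q_l\ge0$ and real $\theta_l$. This representation can be computed from the roots of a null vector and a linear system.

**Lemma 13.** *Let $G_t=\sum_{l=0}^kp_le^{\mathrm i\omega_lt}$ with real frequencies, where $p_l\ge0$, $p_0\ge a$, $\sum_{l\ge1}p_l\le2\epsilon p_0$ and $|\omega_0|\le g$. Let $j\ge1$ and $\delta\in(0,1]$. Suppose that we are given numbers satisfying*

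$$\hat G_{-t}=\overline{\hat G_t},\qquad|\hat G_t-G_t|\le a\epsilon g\delta\qquad\text{for integers }|t|\le j+1.$$

*In time $\mathrm{poly}(j,1/\delta)$, we can compute two estimates of $\omega_0$. The first has error at most $C\epsilon/j$. The second has error at most $C\epsilon\delta^{1/(2j+1)}/j$ if $k\le j$.*

*Proof.* **Step 1: Reading the phase.** Suppose that $|\tilde G_t-G_t|\le a\epsilon g$ for $0\le t\le L$. Then $|\tilde G_t-p_0e^{\mathrm i\omega_0t}|\le\eta p_0$, where $\eta=(2+g)\epsilon\le1-g$. Thus $\tilde G_t$ has phase $\omega_0t+e_t$ with

$$|e_t|\le\arcsin\eta\le\min(4\epsilon,\ \pi/2-g).$$

Since $|\omega_0+e_{t+1}-e_t|<\pi$, the principal arguments telescope:

$$\frac1L\sum_{t=0}^{L-1}\operatorname{Arg}\frac{\tilde G_{t+1}}{\tilde G_t}=\omega_0+\frac{e_L-e_0}L.$$

The error is at most $8\epsilon/L$. Taking $\tilde G=\hat G$ and $L=j+1$ gives the first estimate.

**Step 2: Fitting a short sum.** Suppose that $k\le j$. The matrix $T=(G_{s-t})_{0\le s,t\le j+1}$ is positive semidefinite and singular. Its empirical version $\hat T$ therefore satisfies $|\lambda_{\min}(\hat T)|\le(j+2)a\epsilon g\delta$.

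Apply Carathéodory's theorem to $\hat T-\lambda_{\min}(\hat T)I$. This gives a sum $\tilde G_t$ of at most $j+1$ exponentials. The difference $F_t=\tilde G_t-G_t$ satisfies $|F_t|\le(j+3)a\epsilon g\delta$ for $|t|\le j+1$.

**Step 3: Extrapolating.** Let $K=2j+1$. We can write $F_t=\sum_{s=0}^Kc_sz_s^t$ with distinct $z_s$ on the unit circle, allowing zero coefficients. Let $L\ge j+1$, let $0\le t\le L$, and set $m=t+j+1\le2L$. Let $Q(z)=\sum_{s=0}^KQ_sz^s$ interpolate $z^m$ at $z_0,\dots,z_K$. Then

$$F_t=\sum_{s=0}^KQ_sF_{s-j-1}.$$

In Newton's formula for $Q$, the $s$th divided difference is a sum of $\binom ms$ monomials in the nodes. The coefficients of $\prod_{i<s}(z-z_i)$ have absolute sum at most $2^s$. Therefore

$$\sum_s|Q_s|\le\sum_{s\le K}\binom{2L}s2^s\le(4eL/K)^K.$$

Since $j+3\le2^K$, we obtain $|F_t|\le a\epsilon g\delta(8eL/K)^K$.

Take $L=\lfloor K\delta^{-1/K}/(8e)\rfloor$. If $L\ge j+1$, Step 1 applies to $\tilde G$. Otherwise, we return the first estimate. In both cases, Step 1 is used with a horizon of at least $K\delta^{-1/K}/(16e)$, which gives the claimed error. ∎

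### C.4 Solving the normalized problem

**Lemma 14.** *Suppose that the problem is $a$-regular and $n'\ge Cd$. There is an estimator, running in time $\mathrm{poly}(n,d)$ and not using $k$, such that with probability at least $0.98$ the conclusions of Lemma 12 hold and*

$$\|\hat\Delta-\Delta_0\|^2\le C\big(H'+\epsilon^2\psi_k(\epsilon^2n')\big).$$

*Proof.* Let $M=\epsilon^2n'$. We choose a large integer constant $C_1$, and then a larger constant $A\ge e$. If $M<A$, then $\epsilon^2=O(1/n')$ and $\bar\Delta$ suffices. Otherwise, let $J=\lfloor\log_AM\rfloor$, and condition on a first half for which Lemma 12 holds.

**Step 1: One direction at a time.** For each $1\le j\le J$, take a $\frac12$-net of the unit sphere of $V_j$ with $e^{O(j)}$ points. For example, normalize the nonzero points of norm at most $2$ in a grid of mesh $1/(2\sqrt{\dim V_j})$. Split the second half of the sample into $C_1j$ blocks of size at least $n/(4C_1j)$. This is possible because $n\ge A^j$.

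For a net point $v$, let $G_t=G(tv/\sqrt j)$. Its frequencies are $\omega_l=\langle\Delta_l,v\rangle/\sqrt j$. Let $\hat G_t$ be the empirical version on one block, which satisfies $\hat G_{-t}=\overline{\hat G_t}$. Since $(j+1)^2/j\le4j$, Claim 11 and Markov's inequality give, with probability at least $3/4$,

$$\max_{|t|\le j+1}|\hat G_t-G_t|^2\le\frac{16C_1j(2j+3)e^{4j}}n\le\frac{g^2A^j}n=(a\epsilon g\delta_j)^2,$$

where $\delta_j^2=A^j/M\le1$.

Apply Lemma 13 on each block, multiply by $\sqrt j$, and take medians over the blocks. Except with probability $e^{-C_1j/8}$, this gives two estimates of $\langle\Delta_0,v\rangle$. The first has squared error at most $C\epsilon^2/j$. The second has squared error at most $C\epsilon^2j^{-1}M^{-1/(2j+1)}$ if $k\le j$. For large $C_1$, these bounds hold for all $j$ and all net points with probability at least $0.99$.

**Step 2: Combining directions.** By linear programming, find the vector in $V_j$ that minimizes the largest discrepancy from the estimates on the net. Its distance to $\Pi_{V_j}\Delta_0$ is at most four times the largest error of those estimates. Add $\Pi_{V_j^\perp}\bar\Delta$ to this vector.

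The second estimates yield candidates $\hat\Delta_1,\dots,\hat\Delta_J$. The first estimates at level $J$ yield a candidate $\hat\Delta_{J+1}$. Define

$$\rho_j^2=C\big(H'+\epsilon^2j^{-1}M^{-\frac1{2j+1}}\big)\quad(j\le J),\qquad\rho_{J+1}^2=C(H'+\epsilon^2/J).$$

By Lemma 12, $\|\hat\Delta_j-\Delta_0\|\le\rho_j$ for every $j\ge\kappa:=\min(k,J+1)$.

**Step 3: Adapting to $k$.** We use a version of the method of Lepski (1991). Let $j_0$ be the least index such that $\|\hat\Delta_j-\hat\Delta_{j'}\|\le\rho_j+\rho_{j'}$ for all $j,j'\ge j_0$. Among the indices $j\ge j_0$, return the candidate with the smallest $\rho_j$. Since $j_0\le\kappa$, its error is at most $3\rho_\kappa$.

If $k\le J$, then $k_*(M)=k$ and this is the desired bound. If $k>J$, then $k_*(M)\ge J=\Omega(\log M)$, so $1/J=O(\psi_k(M))$ by Claim 10(b). Finally, the nets have $e^{O(J)}=\mathrm{poly}(n)$ points, which gives the running time. ∎

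### C.5 Proof of the upper bound in Theorem 5

Compute $\tilde\beta$ from Lemma 7 on half of the data. If $\sigma=0$, return it. Otherwise, let $\tau=400\sigma/g^2$. On the remaining data, form $r=(y-\langle\tilde\beta,x\rangle)/\tau$, so that $\Delta_l=(\beta_l-\tilde\beta)/\tau$ and $\zeta=\xi/\tau$.

We check that this problem is $\frac12$-regular on the event of Lemma 7. We have $\|\Delta_0\|\le g$. Since $\cos s\ge1-s^2/2$,

$$p_0\ge(\tfrac12+g)(1-g^2/2)^2\ge\tfrac12.$$

Adding independent centered Gaussian noise multiplies an expected cosine by a number in $(0,1]$. Hence $0\le p_l\le w_le^{-\|\Delta_l\|^2/2}$ for $l\ge1$. Since $se^{-s/2}\le1$, both sums in the definition of regularity are at most $\epsilon\le2\epsilon p_0$.

By Lemma 14 and Claim 10, the estimator $\tilde\beta+\tau\hat\Delta$ has the stated loss with probability at least $0.96$. ∎

### C.6 Proof of the lower bound in Theorem 5

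By rescaling, it suffices to carry out the constructions for $\sigma=1$. We use two noise densities $f$, both positive and entire. Write $I_s=(\int(f^{(s)})^2/f)^{1/2}$.

The first density is the standard Gaussian, for which $I_s=\sqrt{s!}\le s^{s/2}$.

For the second, let $S(y)=\frac{\sin y}y=\frac12\int_{-1}^1e^{\mathrm iy\omega}d\omega$. Integration by parts gives $|S^{(s)}(y)|\le\min(1,2/|y|)$ for all $s\ge0$. Let

$$f_0(y)=S(y-\pi/4)^4+S(y+\pi/4)^4.$$

This function is even, and $f_0(y)\ge\frac12(1+|y|)^{-4}$ because $\sin^4+\cos^4\ge\frac12$. Leibniz's rule gives $|f_0^{(s)}(y)|\le C4^s(1+|y|)^{-4}$. Normalizing $f_0$ and rescaling to unit variance yields a density with $I_s\le C^s$ for $s\ge1$. We call it the *band-limited* density.

Fix $t>0$ and $\|v\|\le1$. For a finitely supported probability measure $\mu$ on $\mathbb R$, let $P_\mu$ be the density of $(x,\ tU\langle v,x\rangle+\xi)$, where $U\sim\mu$, $\xi\sim f$ and $x$ are independent. Let $P_0$ be the density of $(x,\xi)$.

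**Lemma 15.** *Let $D_s$ be the difference between the $s$th moments of $\mu$ and $\mu'$. Then*

$$\Big(\int\frac{(P_\mu-P_{\mu'})^2}{P_0}\Big)^{1/2}\le\sum_{s\ge1}|D_s|\,I_s\Big(\frac{et}{\sqrt s}\Big)^s.$$

*Proof.* Given $x$, the two densities of $y$ differ by $\sum_sD_s(-t\langle v,x\rangle)^sf^{(s)}(y)/s!$. Apply Minkowski's inequality, together with $\mathbb E\langle v,x\rangle^{2s}\le s^s$ and $s!\ge(s/e)^s$. ∎

**Lemma 16.** *Let $N,d\ge1$ and $\rho>0$. Over instances with $\|\beta_0\|\le\rho$, one generator and $N(0,\sigma^2)$ noise, the optimal loss is*

$$\Omega\Big(\min\big(\rho^2,\ \sigma^2(d/N+\epsilon\sqrt{d/N})\big)\Big).$$

*The generator may be required to have norm at most $\rho/\epsilon$.*

*Proof.* Choose $2^d$ points $v$ in the unit ball at pairwise distance at least $1/2$. By Fano's inequality, identifying a uniformly chosen point with probability $0.9$ requires mutual information at least $0.9d\log2-0.33>d/4$. Identification is thus impossible if each one-sample law has KL divergence at most $d/(4N)$ from $P_0$.

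First take $w_0=1$ and $\beta_0=tv$. The divergence is at most $t^2/2$, which gives the bound $\Omega(\min(\rho^2,d/N))$.

Next let $\mu=(1-\epsilon)\delta_{-\epsilon}+\epsilon\delta_{1-\epsilon}$, so that $\beta_0=-\epsilon tv$ and $\beta_1=(1-\epsilon)tv$. Compared with $\mu'=\delta_0$, we have $D_1=0$ and $|D_s|\le\epsilon$. For $t\le1/(2e)$, Lemma 15 bounds the $\chi^2$ divergence, and hence the KL divergence, by $C\epsilon^2t^4$. Taking

$$t^2=c\min\big(1,\ \rho^2/\epsilon^2,\ \sqrt{d/N}/\epsilon\big)$$

gives the bound $\Omega(\min(\epsilon^2,\rho^2,\epsilon\sqrt{d/N}))$.

Use the first bound when $\epsilon\le\sqrt{d/N}$ and the second otherwise. ∎

The next construction gives the sharp dependence on both $\epsilon$ and $k$. Its nodes are suggested by the interpolation formula behind Bernstein's inequality for band-limited functions (Boas, 1954).

**Lemma 17.** *Let $j\ge1$ and $\epsilon\in(0,\frac12)$. There are probability measures $\mu,\mu'$ with $j+1$ atoms each such that $\mu(\{0\})\ge1-\epsilon$ and $\mu'(\{\epsilon/4\})\ge1-\epsilon$. Their moment differences satisfy $D_s=0$ for $s\le2j$, and $|D_s|\le2\epsilon(2j)^s$ for all $s$.*

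*Proof.* Let $h=\epsilon/4$, let $\mathcal O=\{\pm1,\pm3,\dots,\pm(2j-1)\}$, and let

$$W(u)=\prod_{l=1}^j\Big(1-\frac{u^2}{(2l-1)^2}\Big).$$

For every polynomial $Q$ of degree at most $2j$, Lagrange interpolation at $\{0\}\cup\mathcal O$ gives

$$Q(h)=W(h)Q(0)+\sum_{b\in\mathcal O}c_bQ(b),\qquad c_b=\frac{hW(h)}{bW'(b)(h-b)}.\tag{2}$$

The polynomial $W$ is a partial product for $\cos(\pi u/2)$. At each $b\in\mathcal O$, the omitted factors lie in $(0,1)$, so $|W'(b)|\ge\pi/2$. Also $0<W(h)\le1$ and $|h-b|\ge|b|/2$. Therefore

$$\sum_{b\in\mathcal O}|c_b|\le\frac{4h}\pi\sum_{b\in\mathbb Z\text{ odd}}\frac1{b^2}=\pi h\le\epsilon.$$

Since $bW'(b)$ is even in $b$, the coefficients $c_b$ and $c_{-b}$ have opposite signs. Define

$$\mu\propto W(h)\delta_0+\sum_{c_b>0}c_b\delta_b,\qquad\mu'\propto\delta_h+\sum_{c_b<0}|c_b|\delta_b.$$

Each measure has $j+1$ atoms. By (2), the two normalizing constants are equal and the first $2j$ moments agree. The common constant is at least $1$. This gives the bounds on the masses, as well as $|D_s|\le h^s+\epsilon(2j)^s\le2\epsilon(2j)^s$. ∎

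**Lemma 18.** *Suppose that $M=\epsilon^2N\ge1$. Restrict all regression vectors to multiples of the first basis vector with norm at most $\sigma$. The optimal loss is $\Omega(\sigma^2\epsilon^2\psi_k(M))$ for band-limited noise, and $\Omega(\sigma^2\epsilon^2\psi_k(M)/k_*(M))$ for Gaussian noise.*

*Proof.* Take $\mu,\mu'$ from Lemma 17 with $j=k_*(M)$, and let $v$ be the first basis vector. Both $P_\mu$ and $P_{\mu'}$ are valid instances, with targets $0$ and $(t\epsilon/4)v$.

Let $p=1$ for band-limited noise and $p=2$ for Gaussian noise. Set

$$t=c\,j^{-p/2}M^{-1/(4j+2)}.$$

In the band-limited case, the norm restriction in the statement is imposed on the target only, and the generators have norm at most $2jt$. In the Gaussian case, $2jt\le1$, so it holds for the generators too.

For small $c$, the sum in Lemma 15 is at most

$$2\epsilon\sum_{s>2j}(Cj^{p/2}t)^s\le4\epsilon(Cc)^{2j+1}M^{-1/2}\le\frac{4Cc}{\sqrt N}.$$

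Since $P_\mu\ge P_0/2$, we can ensure that $\chi^2(P_{\mu'}\|P_\mu)\le0.01/N$. By Pinsker's inequality, the two $N$-sample laws are within total variation distance $0.1$. No estimator can then have error below $t\epsilon/8$ with probability $0.9$ on both instances. The optimal loss is at least $t^2\epsilon^2/64$, as claimed. ∎

Lemma 16 with large $\rho$ gives the first two terms of Theorem 5. Lemma 18 gives the third when $\epsilon^2N\ge1$. Otherwise, that term is at most $\sigma^2/N$ by Claim 10(a). This completes the proof of Theorem 5. ∎

## D Extension: Common Gaussian noise

We prove Theorem 6. The lower bound follows as above from Lemma 16 and the Gaussian case of Lemma 18. For the upper bound, the case $\sigma=0$ is Lemma 7, so we rescale to $\sigma=1$. Let $M=\epsilon^2N$, $j=k_*(M)$ and $H=d/N+\epsilon\sqrt{d/N}$.

**Step 1: A sharper initial fit.** Run the estimator of Appendix C.5 on half of the data to obtain $\beta'$, and condition on its success event. If $M$ is below a large constant, or if $H\ge\epsilon^2/\log M$, then $\beta'$ has loss $O(H)$ by Claim 10, and we return it. Otherwise, $\|\beta'-\beta_0\|^2=O(1/\log M)$.

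**Step 2: Outside a small subspace.** Let $V=V_{j^2}$ be the subspace from that run. Lemma 12 provides an estimate of $\Pi_{V^\perp}\beta_0$ with squared error $O(H+\epsilon^2j^{-2}\mathbf 1\{k>j^2\})$. If $k>j^2$, then $j\ge\log M$, so $j^{-2}=O(\psi_k(M)/j)$. This error is therefore within the claimed bound.

**Step 3: Inside the subspace.** On the other half of the data, use the inputs $\Pi_Vx$ and the residuals $r=u(y-\langle\beta',x\rangle)$, where $u^2=cj$. We absorb the contribution of $\Pi_{V^\perp}x$ into the noise. Then

$$\Delta_l=u\Pi_V(\beta_l-\beta'),\qquad p_l=w_l\,e^{-u^2/2}\,e^{-u^2\|\beta_l-\beta'\|^2/2}.$$

Since $j=O(\log M)$, a small enough $c\le0.1$ ensures that $u\|\beta_0-\beta'\|\le g$. The factor $e^{-u^2/2}$ is common to all sources. The calculation in Appendix C.5 therefore shows that this problem is $a$-regular with $a=\frac12e^{-u^2/2}$.

Its effective sample size $n'$ satisfies $M':=\epsilon^2n'=\Theta(Me^{-cj})=\Omega(M^{0.9})$, while $\dim V=O(\log^2M)$. Hence Lemma 14 applies. After dividing by $u$, it estimates $\Pi_V\beta_0$ with squared error at most

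$$\frac{C\epsilon^2}j\left(\frac{\dim V}{M'}+\sqrt{\frac{\dim V}{M'}}+\psi_k(M')\right).$$

The first two terms in parentheses are $O(M^{-0.4})$. This is $O(\psi_k(M))$ because $\psi_k(M)\ge M^{-1/3}/j$. The third term is $O(\psi_k(M))$ by Claim 10(c).

Adding the estimates from Steps 2 and 3 gives the stated loss with probability at least $0.94$. Every step runs in time $\mathrm{poly}(N,d)$. ∎
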